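\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newcommand{\Var}{{\rm Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}
\newcommand{\cX}{\mathcal X}
\newcommand{\Inf}{\mathcal I}
\newcommand{\Ilin}{\mathcal I_{\rm lin}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}

\begin{document}

\title{Sharp bounds for permutation invariant tests\\ using not identically distributed data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inference from the empirical distribution function of $n$ independent random vectors with different distributions is studied. Let $k$ be the number of different distributions, or the number of possible values, or, for arbitrary distributions, $\log(en)$ times the mass of their least common majorant. For scores bounded by one, the Fisher information in the empirical distribution function exceeds that of the best linear statistic by at most $Ck^3$. It is at most $Ck^2$ if the score leaves the mixture distribution unchanged. The constant $C$ is universal, and no convergence, smoothness or overlap of the distributions is assumed. Two consequences follow for alternatives whose individual likelihood ratios are uniformly $1+O(n^{-1/2})$. If $k=o(n^{1/3})$, a linear statistic yields an asymptotically most powerful permutation invariant test. If $k=o(n^{1/2})$, invariant tests cannot detect such alternatives with an unchanged mixture. Examples with at most $k$ distributions on at most $k$ points show that both orders and both thresholds are sharp.
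\end{abstract}

\section{Introduction}\label{intro}

Measurements are often pooled from instruments with different error distributions, and the record of which instrument produced which value is then lost or ignored. As a motivation, take the model from which Gaigall \cite{gai} starts. One observes
\[
X_i=e_i(Y_i,Z_i),\quad i=1,\dots,n,
\]
where the $Y_i$ are identically distributed, the errors $Z_i$ are not, and all these variables are independent. Denote by $P_i$ the distribution of $X_i$. The Kolmogorov-Smirnov and Cram\'er-von-Mises type tests in \cite{gai}, with equal weights, compare the empirical distribution function
\[
\hat{\mathbb F}_n(x):=\frac1n\sum_{i=1}^n\I(X_i\le x)
\]
with a hypothetical mixture distribution $\frac1n\sum_{i=1}^nP_i$. They are invariant under permutations of the data. They are asymptotically exact and consistent if the distribution functions of the $X_i$ converge uniformly to a continuous limit.

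\medskip
This approach raises two questions. Is the mixture all that an invariant test can detect at the usual rate $n^{-1/2}$? And which invariant test is the best one? To make them precise, consider
\begin{equation}\label{testpr}
\mathrm H:\mathcal L(X_1,\dots,X_n)=P:=\textstyle\bigotimes_{i=1}^nP_i,\qquad
\mathrm K:\mathcal L(X_1,\dots,X_n)=Q:=\bigotimes_{i=1}^nQ_i .
\end{equation}
For an invariant test it makes no difference whether the two lists of distributions are specified exactly or only up to their order. The most powerful invariant test is based on a ratio of two permanents of order $n$, a formula from which little can be read off. The simplest invariant tests are based on linear statistics
\[
\sum_{i=1}^ng(X_i)=n\int g\,\mathrm d\hat{\mathbb F}_n .
\]

It is shown here that both questions are governed by one number $k$, which measures the heterogeneity of $P_1,\dots,P_n$. In the model above, $k$ can be taken as the number of instruments. Suppose $|\mathrm dQ_i/\mathrm dP_i-1|\le B/\sqrt n$ for all $i$, with $B$ fixed. Then an explicit linear statistic attains the power of the best invariant test up to $O(\sqrt{k^3/n})$. If the two mixtures agree, the power of every invariant test exceeds its size by at most $O(\sqrt{k^2/n})$. These bounds hold for every sample size and uniformly in the distributions. The resulting thresholds $n^{1/3}$ and $n^{1/2}$ cannot be improved. As soon as $k/n^{1/3}\to\infty$, it can happen that $\hat{\mathbb F}_n$ keeps asymptotically all the information of the labelled sample, while the best linear statistic keeps a vanishing fraction of it.

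\medskip
Section \ref{info} contains the main result, an inequality for the Fisher information in $\hat{\mathbb F}_n$. Section \ref{same} treats alternatives with the same mixture, and Section \ref{local} treats local alternatives that may change the mixture. The examples in Section \ref{examples} establish sharpness. The proofs are collected in Section \ref{proofs}.

\medskip
Inference from samples with lost labels goes back at least to the broken samples studied by DeGroot and Goel \cite{deg}. The closest result to Theorem \ref{main} is due to Harchaoui, Liu and Pal \cite{har}. They use Hoeffding decompositions to expand the conditional expectation of an additive statistic given two unordered samples, and they identify its linear and quadratic terms. Their theorems are asymptotic and concern a fixed joint distribution with a square integrable density ratio and a spectral gap. Shvets \cite{shv} determines the Fisher constant of a shuffled sample from two distributions with full support on a fixed finite set. Thus the form of the linear approximation is known. The contribution here is a bound for its error that needs no spectral gap and has the exact order in $k$.

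\medskip
Han and Niles-Weed \cite{han} and Liang and Han \cite{lia} bound the $\chi^2$-divergence between a randomly permuted sample and an identically distributed sample from the mixture. This divergence can be exponentially large in the heterogeneity. For normal distributions with unit variance and means in $[-\mu,\mu]$, $\mu\ge1$, its supremum is $\exp(\Theta(\mu^2))$, see \cite{lia}. Theorem \ref{thmsame} compares two heterogeneous samples directly, and its bound is linear in $\mu$ in this example. On finite sample spaces, total variation bounds that do not depend on $n$ were obtained by Daskalakis and Papadimitriou \cite{das} for suitable roundings of the probabilities. The proof below uses the cycle weights of Qian and Qian \cite{qia} and the exponential race behind the Poisson functional representation of Li and El Gamal \cite{li}.

\section{Information in the empirical distribution function}\label{info}

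Let $X_1,\dots,X_n$ be independent random vectors in $\R^m$ with distributions $P_1,\dots,P_n$. Let $\cS$ be the $\sigma$-field generated by the permutation invariant statistics. Write $P_i\phi:=\int\phi\,\mathrm dP_i$ and
\[
\lambda:=\sum_{i=1}^nP_i,\qquad p_i:=\frac{\mathrm dP_i}{\mathrm d\lambda},\qquad \kappa:=\int\max_{1\le i\le n}p_i\,\mathrm d\lambda .
\]
Thus $\sum_ip_i=1$. The number $\kappa$ is the mass of the least common majorant of the $P_i$, also known as their Shtarkov sum. Let $k,D\ge1$. Condition (C) is said to hold if at least one of the following statements is true.
\begin{itemize}
\item[(C1)] $\kappa\le Dk$, and there are probability measures $R_i\le DP_i$, $i=1,\dots,n$, of which at most $k$ are different.
\item[(C2)] All $P_i$ are concentrated on a common set of at most $k$ points.
\item[(C3)] $\kappa\log(en)\le Dk$.
\end{itemize}
In each case $\kappa\le Dk$. Throughout, $C$ denotes finite constants that depend on $D$ only.

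\begin{rmk}\label{rmkC}
\begin{itemize}
\item[a)] If at most $k$ of the $P_i$ are different, then (C1) holds with $D=1$ and $R_i=P_i$. The group sizes and the distributions are arbitrary.
\item[b)] Arbitrary distributions satisfy (C3) with $D=1$ and $k=\kappa\log(en)$.
\item[c)] If $P_i=\mathrm N(\mu_i,1)$ with $|\mu_i|\le\mu$, then (C1) holds with $D=5$ and $k=2\mu+2$. Indeed, $\kappa\le1+\mu$, and $R_i$ can be taken uniform on $[\lfloor\mu_i\rfloor,\lfloor\mu_i\rfloor+1]$.
\item[d)] If (C) holds and $|\mathrm dP_i'/\mathrm dP_i-1|\le\frac12$ for all $i$, then the distributions $P_i'$ satisfy (C) with $k$ and $2D$.
\end{itemize}
\end{rmk}

For $h=(h_1,\dots,h_n)\in\bigoplus_iL^2(P_i)$, put
\[
L(h):=\sum_{i=1}^nh_i(X_i),\qquad\|h\|^2:=\sum_{i=1}^nP_ih_i^2,\qquad\|h\|_\infty:=\max_{1\le i\le n}\|h_i\|_{L^\infty(P_i)} .
\]
Call $h$ a score if $P_ih_i=0$ for all $i$. The scores that preserve the mixture form the closed subspace
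\[
\cN:=\Big\{h;\ P_ih_i=0\text{ for all }i,\ \sum_{i=1}^np_ih_i=0\ \lambda\text{-a.e.}\Big\}.
\]
For a score $h$, define
\[
\Inf(h):=\Var\big(\E(L(h)\mid\cS)\big),\qquad
\Ilin(h):=\sup_{\phi\in L^2(\lambda)}\frac{\big(\sum_iP_i(h_i\phi)\big)^2}{\sum_i\Var(\phi(X_i))},
\]
with $0/0:=0$. In a smooth parametric model with score $h$, the labelled sample has Fisher information $\|h\|^2$, and $\hat{\mathbb F}_n$ has Fisher information $\Inf(h)$. The number $\Ilin(h)$ is the largest efficacy of a linear statistic. It is found by solving a linear system whose matrix
\[
A_{ij}:=\int p_ip_j\,\mathrm d\lambda,\quad i,j=1,\dots,n,
\]
also appears in \cite{han,lia}.

\begin{lem}\label{proj}
Let $h$ be a score and $\bar h:=\sum_ip_ih_i$. The system $b_j-\sum_iA_{ji}b_i=P_j\bar h$, $j=1,\dots,n$, has a solution. Put
\begin{equation}\label{gr}
g:=\bar h+\sum_{i=1}^nb_ip_i,\qquad r_i:=h_i-g+b_i,\quad i=1,\dots,n .
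\end{equation}
Then $b_i=P_ig$, and $r$ is the orthogonal projection of $h$ on $\cN$. Moreover,
\begin{equation}\label{pyth}
\Ilin(h)=\sum_{i=1}^n\Var\big(g(X_i)\big),\qquad\Inf(h)-\Ilin(h)=\Var\big(\E(L(r)\mid\cS)\big).
\end{equation}
\end{lem}

The main result bounds the last variance.

\begin{thm}\label{main}
Assume (C). For every bounded score $h$, with $r$ as in (\ref{gr}),
\[
\|r\|_\infty\le Ck\|h\|_\infty\quad\text{and}\quad
\Var\big(\E(L(r)\mid\cS)\big)\le Ck^2\|h\|_\infty\big(\|h\|_\infty+\|r\|_\infty\big).
\]
\end{thm}

\begin{cor}\label{corinfo}
Assume (C). For every bounded score $h$,
\[
\Inf(h)-\Ilin(h)=\E\Big(\E(L(h)\mid\cS)-\sum_{i=1}^n\big(g(X_i)-P_ig\big)\Big)^2\le Ck^3\|h\|_\infty^2 .
\]
If in addition $h\in\cN$, then $\Inf(h)\le Ck^2\|h\|_\infty^2$.
\end{cor}

\begin{rmk}
\begin{itemize}
\item[a)] Under (C1) or (C2), the bounds do not depend on $n$. The matrix $A$ may have eigenvalues arbitrarily close to one. Whether the logarithm in (C3) can be removed is left open.
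\item[b)] The mixture likelihood in \cite{gai}, with equal weights, has the score function $\bar h$. The optimal function $g$ adds the correction $\sum_ib_ip_i$, which accounts for the fact that each $P_i$ is sampled exactly once.
\item[c)] By (\ref{pyth}), $(\Inf-\Ilin)^{1/2}$ is a seminorm bounded by $\|\cdot\|$. Truncating and centering therefore gives, for every score $h$ and every $B>0$,
\[
\big(\Inf(h)-\Ilin(h)\big)^{1/2}\le Ck^{3/2}B+\Big(\sum_{i=1}^nP_i\big(h_i^2\,\I(|h_i|>B)\big)\Big)^{1/2}.
\]
Hence $\Inf(h)-\Ilin(h)=o(n)$ for uniformly square integrable scores, if $D$ is fixed and $k=o(n^{1/3})$.
\end{itemize}
\end{rmk}

\section{Testing against alternatives with the same mixture distribution}\label{same}

Consider testing problem (\ref{testpr}), where $Q_i$ has a density with respect to $P_i$. An invariant test is a permutation invariant statistic with values in $[0,1]$. Condition (C) always refers to $P_1,\dots,P_n$.

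\subsection{Finite sample results}

\begin{thm}\label{thmsame}
Assume (C), $\sum_iQ_i=\sum_iP_i$ and $|\mathrm dQ_i/\mathrm dP_i-1|\le\varepsilon$ for all $i$. Then every invariant test $\varphi$ satisfies
\[
|\E_Q\varphi-\E_P\varphi|\le Ck\varepsilon .
\]
\end{thm}

Equivalently, the two distributions of $\hat{\mathbb F}_n$ have total variation distance at most $Ck\varepsilon$. For the labelled samples, the corresponding bound is of order $\sqrt n\,\varepsilon$. Under (C2), the theorem compares two Poisson multinomial distributions with equal means, without any condition on their covariance matrices.

\subsection{Limit results}

In limit statements, the distributions, the dimension and $k=k_n$ may depend on $n$, whereas $D$ and $B$ are fixed.

\begin{cor}\label{corsame}
Assume the conditions of Theorem \ref{thmsame} with $\varepsilon=B/\sqrt n$ and $k_n=o(n^{1/2})$. Then $\E_Q\varphi_n-\E_P\varphi_n\to0$ for every sequence of invariant tests $\varphi_n$.
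\end{cor}

\section{Testing against local alternatives}\label{local}

Now the mixtures may differ. Suppose that
\begin{equation}\label{alt}
h_i:=\frac{\mathrm dQ_i}{\mathrm dP_i}-1\quad\text{satisfies}\quad\|h\|_\infty\le\frac B{\sqrt n},
\end{equation}
and define $g$ by (\ref{gr}). For $\alpha\in(0,1)$, let $\psi$ be the test
\begin{equation}\label{test}
\text{``Reject H for large values of }\sum_{i=1}^ng(X_i)\text{''},
\end{equation}
randomized at the critical value so that $\E_P\psi=\alpha$. This test is invariant. It depends on the alternative through $g$.

\subsection{Finite sample results}

\begin{thm}\label{thmlocal}
Assume (C) and (\ref{alt}). Every invariant test $\varphi$ with $\E_P\varphi\le\alpha$ satisfies
\[
\E_Q\varphi\le\E_Q\psi+CB(1+B)\sqrt{\frac{k^3}n}.
\]
\end{thm}

\subsection{Limit results}

Let $\Phi$ be the standard normal distribution function and $z_{1-\alpha}:=\Phi^{-1}(1-\alpha)$.

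\begin{cor}\label{corlocal}
Assume (C), (\ref{alt}) and $k_n=o(n^{1/3})$. Then the most powerful invariant test of level $\alpha$ and the test (\ref{test}) both have power
\[
\Phi\big(\Ilin(h)^{1/2}-z_{1-\alpha}\big)+o(1)\quad\text{as }n\to\infty .
\]
\end{cor}

\section{Examples}\label{examples}

Both examples are built from a directed graph whose vertices are identified with points of $\R$. An observation attached to an edge is uniformly distributed on its two ends. Its sign is $+1$ at the head and $-1$ at the tail. If fewer than $n$ observations are attached to edges, the others are constant, equal to the vertex $0$, and have $h_i=0$. The letter $c$ denotes positive universal constants.

\subsection{A cycle}

Take a directed cycle with $w$ vertices and attach $v$ observations to each edge. Let $h_i$ be the sign. Then $h\in\cN$ and $\|h\|_\infty=1$.

\begin{thm}\label{ex1}
Let $k$ be an integer with $17\le k\le\sqrt n$, and choose $w=k-1$ and $v=\lfloor w/16\rfloor$. This model has at most $k$ distributions on at most $k$ points, and $\Inf(h)\ge ck^2$. There is an invariant test $\varphi$ with $\E_P\varphi=\frac12$ such that
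\[
\E_Q\varphi\ge\tfrac12+ck\varepsilon\quad\text{for }\mathrm dQ_i=(1+\varepsilon h_i)\,\mathrm dP_i,\quad0<\varepsilon\le1/k .
\]
\end{thm}

The choice $\varepsilon=n^{-1/2}$ shows that Corollary \ref{corsame} fails for $k_n=\lfloor an^{1/2}\rfloor$, however small $a\in(0,1]$ is.

\subsection{A line with return paths}

Take the line $0\to1\to\dots\to w$ and attach $v$ observations to each of its edges. Add $w$ directed paths of length $s$ from $w$ back to $0$, with disjoint sets of new inner vertices, and attach one observation to each of their edges. Let $h_i$ be the sign on the line and zero on the return paths. Consider the alternative $\mathrm dQ_i=(1+h_i/\sqrt n)\,\mathrm dP_i$ and the corresponding test (\ref{test}).

\begin{thm}\label{ex2}
In each of the following cases, $w,v,s$ can be chosen such that the model has at most $k$ distributions on at most $k$ points (for large $n$ in b) and c)) and the stated conclusion holds.
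\begin{itemize}
\item[a)] If $5\le k\le n^{1/3}$, then $\Inf(h)-\Ilin(h)\ge ck^3$.
\item[b)] If $k=\lfloor an^{1/3}\rfloor$ with $a\in(0,1]$, some invariant test of level $\alpha$ has a strictly larger limiting power than the test (\ref{test}).
\item[c)] If $k/n^{1/3}\to\infty$, then
\[
\|h\|^2/n\to1,\qquad\Inf(h)/n\to1,\qquad\Ilin(h)/n\to0 .
\]
The test (\ref{test}) has limiting power $\alpha$. Some invariant test of level $\alpha$ has the limiting power $\Phi(1-z_{1-\alpha})$ of the Neyman-Pearson test for the labelled sample.
\end{itemize}
\end{thm}

\section{Proofs}\label{proofs}

\begin{proof}[\bf Proof of Lemma \ref{proj}]
The matrix $A$ is symmetric and stochastic. If $Ay=y$, then $\sum_{i,j}A_{ij}(y_i-y_j)^2=0$, so $p_ip_j(y_i-y_j)=0$ a.e. Hence
\[
\sum_jy_jP_j\bar h=\sum_{i,j}\int y_ip_ip_jh_i\,\mathrm d\lambda=\sum_iy_iP_ih_i=0,
\]
and the system is solvable. It states that $P_jg=b_j$. Together with the definition of $g$, this gives $r\in\cN$.

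Every family $(\phi+a_i)_{i\le n}$ with $\phi\in L^2(\lambda)$ and constants $a_i$ is orthogonal to $\cN$, and $h-r$ is such a family. Thus $r$ is the projection of $h$ on $\cN$, and $L(h-r)$ is the projection of $L(h)$ on the centered linear statistics. This proves the first identity in (\ref{pyth}). The second holds because $L(h-r)$ is $\cS$-measurable and orthogonal to $L(r)$.
\end{proof}

The idea behind Theorem \ref{main} is the following. An invariant statistic does not change when values are passed around a cycle of indices. Therefore, the sum of its first order Hoeffding terms around a cycle is bounded by terms of higher order. An element of $\cN$ is a combination of cycles, and the higher order terms are small if these cycles are short and well spread. The next lemma provides the spreading, and the one after it is used to shorten the cycles.

A cycle always means a directed cycle without repeated vertices, regarded as a set of edges. Loops and parallel edges are allowed.

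\begin{lem}\label{cycles}
Let $\Gamma$ be a finite directed graph with edge weights $f_e>0$ such that entering and leaving weights balance at every vertex. There are numbers $\nu_\gamma\ge0$ for the cycles $\gamma$ and $\ell_e\ge0$ for the edges $e$ with the following properties, where $\nu(J):=\sum_{\gamma\supset J}\nu_\gamma$.
\begin{itemize}
\item[(i)] $\nu(\{e\})=f_e$ for every edge $e$.
\item[(ii)] $\nu(J)\le f_e\prod_{e'\in J\setminus\{e\}}\ell_{e'}$ for every set $J$ of edges and every $e\in J$.
\item[(iii)] If $\beta\ge0$ is a function on the vertices and $d_e\le\beta(u)$ for both ends $u$ of every edge $e$, then $\sum_e\ell_ed_e\le2\sum_u\beta(u)$.
\end{itemize}
\end{lem}

\begin{proof}[\bf Proof of Lemma \ref{cycles}]
The components can be treated separately, so let $\Gamma$ be connected. With unit vectors $\delta_u$, put
\[
M:=\sum_{e:\,u\to u'}f_e\,\delta_u(\delta_u-\delta_{u'})^\top ,
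\]
where the sum runs over all edges. By balance, $M$ has zero row and column sums, and $M+M^\top$ is the Laplacian of the undirected network with conductances $f_e$. Let $M_u$ be $M$ without row and column $u$. By the directed matrix-tree theorem \cite{tut}, $\det M_u$ is the total weight of the spanning trees directed towards $u$, the weight of a tree being the product of its $f_e$. All cofactors of $M$ agree, so this number $Z(\Gamma)>0$ does not depend on $u$. Let $\mathbb T_u$ be a spanning tree directed towards $u$, chosen with probability proportional to its weight.

For a cycle $\gamma$ and an edge $e:u\to u'$ of $\gamma$, put
\[
\nu_\gamma:=f_e\Pr(\gamma\setminus\{e\}\subset\mathbb T_u).
\]
These are the cycle weights of \cite{qia}. The value equals $Z(\Gamma)^{-1}\prod_{e'\in\gamma}f_{e'}$ times the total weight of the spanning forests directed towards the vertex set of $\gamma$. Hence it does not depend on $e$. Since $\mathbb T_u$ contains exactly one path from $u'$ to $u$, we obtain (i) and
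\[
\nu(J)\le f_e\Pr(J'\subset\mathbb T_u),\qquad J':=J\setminus\{e\}.
\]
The probability vanishes unless $J'$ is a forest. In that case, contraction of $J'$ maps the trees in question injectively to spanning trees of $\Gamma/J'$ directed towards the image of $u$. The graph $\Gamma/J'$ is again balanced. Thus
\begin{equation}\label{contract}
\Pr(J'\subset\mathbb T_u)\le\frac{Z(\Gamma/J')}{Z(\Gamma)}\prod_{e'\in J'}f_{e'} .
\end{equation}

Let $\mathcal R(e')$ be the effective resistance between the ends $a,a'$ of $e'$ in the undirected network. If $a\neq a'$, Cramer's rule gives $Z(\Gamma/e')/Z(\Gamma)=(M_{a'}^{-1})_{aa}$. The symmetric part $H$ of $M_{a'}$ is positive definite, and $(H^{-1})_{aa}=2\mathcal R(e')$. For $y:=M_{a'}^{-1}\delta_a$ we have $y_a=y^\top Hy$, and the Cauchy-Schwarz inequality gives $y_a^2\le(H^{-1})_{aa}\,y^\top Hy$. Therefore
\[
Z(\Gamma/e')/Z(\Gamma)\le2\mathcal R(e').
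\]
This is the known comparison of a Markov chain with its symmetrization, cf. \cite{gau}. Contractions do not increase effective resistances (Rayleigh's principle, \cite[Chapter 2]{lyo}). Contracting the edges of $J'$ one by one in (\ref{contract}) yields (ii) with $\ell_e:=2f_e\mathcal R(e)$.

By Kirchhoff's formula \cite[Chapter 4]{lyo}, $\ell_e/2$ is the probability that $e$ lies in an undirected spanning tree chosen proportionally to its weight. The edges of a tree can be assigned injectively to ends of themselves. This proves (iii).
\end{proof}

\begin{lem}\label{race}
Let $\mu_j$ be at most $n$ probability measures on a finite set $\cX$. Let $\eta_x$, $x\in\cX$, be independent standard exponential variables, and let $W_j$ minimize $\eta_x/\mu_j(x)$ over $x$. Then $W_j$ has distribution $\mu_j$, and the following holds.
\begin{itemize}
\item[(i)] For distinct points $x_1,\dots,x_s$,
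\[
\Pr(W_{j_1}=x_1,\dots,W_{j_s}=x_s)\le s!\prod_{l=1}^s\mu_{j_l}(x_l).
\]
\item[(ii)] The number $K$ of different values among the $W_j$ satisfies
\[
(\E K^2)^{1/2}\le4\log(en)\sum_x\max_j\mu_j(x).
\]
\end{itemize}
\end{lem}

\begin{proof}[\bf Proof of Lemma \ref{race}]
Put $t_j:=\min_x\eta_x/\mu_j(x)$. By the elementary properties of exponential variables, $W_j$ has distribution $\mu_j$, and $t_j$ is standard exponential and independent of $W_j$. Given $(W_j,t_j)$, the variables $\eta_x-t_j\mu_j(x)$, $x\neq W_j$, are independent and standard exponential.

On the event in (i), let $t_{j_l}$ be the largest of $t_{j_1},\dots,t_{j_s}$. Then $\eta_{x_a}\le t_{j_l}\mu_{j_a}(x_a)$ for all $a\neq l$. Given $W_{j_l}=x_l$ and $t_{j_l}=t$, these inequalities have probability at most $t^{s-1}\prod_{a\neq l}\mu_{j_a}(x_a)$. Integration over $t$ gives the factor $(s-1)!$, and summation over $l$ gives (i).

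For (ii), let $\theta:=\log(en)\sum_x\max_j\mu_j(x)\ge1$. We have
\[
K\le\#\big\{x;\ \eta_x\le2\log(n)\max_j\mu_j(x)\big\}+\#\{j;\ t_j>2\log n\}.
\]
The first term is a sum of independent indicators with mean at most $2\theta$, so its second moment is at most $6\theta^2$. The second term is at most $n$ and has mean at most $1/n$, so its second moment is at most one.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main}]
By homogeneity, it suffices to show for $\|h\|_\infty\le1$ that
\begin{equation}\label{goal}
\|r\|_\infty\le Ck\quad\text{and}\quad\big(\E(L(r)T)\big)^2\le Ck^2(1+\|r\|_\infty)\,\E T^2
\end{equation}
for every bounded invariant statistic $T$.

\medskip\noindent
\emph{Step 1: Reduction to a finite sample space.}
The function $g$ has a bounded version. Choose increasing finite $\sigma$-fields $\mathcal F_N$ that generate the Borel $\sigma$-field, such that $|g-\tilde g|\le\frac12$ for some $\mathcal F_1$-measurable $\tilde g$. Let $\tilde r_i$ be the conditional expectation of $r_i$ given $\mathcal F_N$ under $P_i$, and put $\tilde h_i:=\tilde r_i+\tilde g-P_i\tilde g$. The model induced on the atoms of $\mathcal F_N$ satisfies (C). In this model $\tilde r\in\cN$, so $\tilde r$ is the projection of $\tilde h$. Moreover, $\|\tilde h\|_\infty\le2$ and $\|\tilde r\|_\infty\le\|r\|_\infty$.

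The conditional expectation $\tilde T$ of $T$ given $\mathcal F_N^{\otimes n}$ under $(\lambda/n)^{\otimes n}$ is invariant, and $\E(L(r)\tilde T)=\E(L(\tilde r)\tilde T)$. As $N\to\infty$, martingale convergence gives $\tilde r_i\to r_i$ $P_i$-a.s. and $\tilde T\to T$ boundedly and $P$-a.s. Hence it is enough to prove (\ref{goal}) on a finite set $\cX$ with $\lambda(x)>0$ for all $x$. Assume $r\neq0$ and $\E T^2\le1$.

\medskip\noindent
\emph{Step 2: A flow on the indices.}
An edge from $i$ to $j$ is a triple $e=(i,x,j)$ with $P_i(x)P_j(x)>0$ and $r_i(x)>r_j(x)$. Put
\[
c_e:=P_i(x)p_j(x)=P_j(x)p_i(x),\qquad d_e:=r_i(x)-r_j(x),\qquad f_e:=c_ed_e,\qquad\bar d:=\max_ed_e .
\]
From $\sum_jp_j=1$ and (\ref{gr}),
\begin{equation}\label{basic}
\sum_{e=(i,x,\cdot)}c_e\le P_i(x),\qquad\sum_{e=(\cdot,x,j)}c_e\le P_j(x),\qquad d_{(i,x,j)}\le2+b_i-b_j .
\end{equation}
Since $r_i(x)=\sum_jp_j(x)(r_i(x)-r_j(x))$, we have $\|r\|_\infty\le\bar d\le2\|r\|_\infty$ and
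\begin{equation}\label{div}
\sum_{e=(i,x,\cdot)}f_e-\sum_{e=(\cdot,x,i)}f_e=P_i(x)r_i(x).
\end{equation}
Summation over $x$ shows that the flow leaving an index $j$ equals the flow entering it. Call it $f(j)$. By (\ref{div}), $f(j)\ge P_j\max(r_j,0)=\frac12P_j|r_j|$.

At each index $j$ with $f(j)>0$, pair the entering flow with the leaving flow as follows. Arrange the entering edges along $[0,f(j)]$ by increasing $d_e$, and the leaving edges by decreasing $d_e$, each edge occupying the length $f_e$. An entering edge $e$ and a leaving edge $e'$ share the length of their overlap. By (\ref{basic}), the entering edges with $d_e<f(j)/2$ carry a flow of at most $f(j)/2$, and so do the leaving ones. Hence every pair with positive overlap satisfies $\max(d_e,d_{e'})\ge f(j)/2$.

Let $q:=\lceil400D\rceil+2$. Give such a pair a class $\chi$, consisting of
\begin{itemize}
\item its level $\beta$, the smallest of the numbers $16,32,64,\dots$ that is at least $\max(d_e,d_{e'})$,
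\item the information whether $d_e\ge d_{e'}$,
\item the residue of $\lfloor8b_j/\beta\rfloor$ modulo $q$.
\end{itemize}
There are at most $2q$ classes of each level, and all levels that occur are at most $\max(16,2\bar d)$.

The pairing at the tail of an edge divides its flow among classes, and so does the pairing at its head. Replace the edge by parallel copies, one for each tail class and head class with positive shares. Each copy keeps $d_e$, while $c_e$ and $f_e$ are multiplied by the product of the two shares. From now on, edges are these copies. Relations (\ref{basic}) and (\ref{div}) remain true. In addition:
\begin{itemize}
\item[(a)] For every $j$ and $\chi$, the flow entering $j$ with head class $\chi$ equals the flow leaving $j$ with tail class $\chi$. Call $(j,\chi)$ active if this flow is positive. In that case $f(j)\le2\beta$, where $\beta$ is the level of $\chi$.
\item[(b)] If the head class or the tail class of $e$ has level $\beta$, then $d_e\le\beta$.
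\item[(c)] If $\chi$ has level $\beta\ge32$, then $d_e>\beta/2$ holds for all edges with head class $\chi$, or it holds for all edges with tail class $\chi$.
\end{itemize}

\medskip\noindent
\emph{Step 3: A random graph with few vertices.}
Under (C1), use the measures $R_j$ given there. Otherwise put $R_j:=P_j$. Let $(j,\chi)$ be active, with level $\beta$. Then
\[
P_j|g-b_j|\le P_j|r_j|+1\le2f(j)+1\le5\beta .
\]
It follows that $|R_jg-b_j|\le5D\beta$ and $R_j|g-R_jg|\le10D\beta$. Let $R_j^\beta$ be $R_j$ conditioned on the set $\{|g-R_jg|\le20D\beta\}$. By Markov's inequality,
\begin{equation}\label{hub}
R_j^\beta\le2R_j\le2DP_j,\quad\text{and}\quad|g-b_j|\le25D\beta\text{ on the support of }R_j^\beta .
\end{equation}
For each class $\chi$, apply Lemma \ref{race} to the measures $R_j^\beta$ with $(j,\chi)$ active, independently for different classes. Call the resulting variables $W_j^\chi$.

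Define a random graph $\Gamma$ whose vertices are the different pairs $(\chi,W_j^\chi)$. For an edge $e=(i,x,j)$ with tail class $\chi$ and head class $\chi'$, write $W_e^-:=W_i^\chi$ and $W_e^+:=W_j^{\chi'}$. In $\Gamma$, let $e$ lead from $(\chi,W_e^-)$ to $(\chi',W_e^+)$. The edges and their weights are not random, only their ends are. By (a), the flow $f$ is balanced on $\Gamma$.

Let $V_\beta$ be the number of vertices of level $\beta$. Under (C1) or (C2), each class has at most $k$ vertices, because $R_j^\beta$ is determined by $R_j$ and $\beta$ and is concentrated on the support of $R_j$. Under (C3), Lemma \ref{race} (ii) applies with $R_j^\beta\le2P_j$. In all cases,
\begin{equation}\label{V}
\E V_\beta^2\le Ck^2 .
\end{equation}
If $W_i^\chi=W_j^\chi$, then $|b_i-b_j|\le50D\beta$ by (\ref{hub}). The integers $\lfloor8b_i/\beta\rfloor$ and $\lfloor8b_j/\beta\rfloor$ then differ by less than $q$. They are congruent modulo $q$, and hence equal. Thus
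\begin{equation}\label{close}
W_i^\chi=W_j^\chi\quad\Longrightarrow\quad|b_i-b_j|\le\beta/8 .
\end{equation}

\medskip\noindent
\emph{Step 4: The cycles of $\Gamma$ are short.}
Let $\gamma$ be a cycle of $\Gamma$ with consecutive edges $e_l=(i_l,x_l,j_l)$, indexed cyclically. Let $\beta_l$ be the level of the vertex between $e_l$ and $e_{l+1}$, and put $d(\gamma):=\sum_{e\in\gamma}d_e$. By (\ref{basic}) and (\ref{close}),
\[
d(\gamma)\le\sum_l(2+b_{i_{l+1}}-b_{j_l})\le\sum_l(2+\beta_l/8).
\]
A term with $\beta_l=16$ equals $4$. By (c), a term with $\beta_l\ge32$ is at most $\frac3{16}\beta_l\le\frac38(d_{e_l}+d_{e_{l+1}})$. Therefore $d(\gamma)\le4V_{16}+\frac34d(\gamma)$, that is,
\begin{equation}\label{short}
d(\gamma)\le16V_{16}.
\end{equation}
Every edge of a balanced graph lies on a cycle. Hence $\bar d\le16\,\E V_{16}\le Ck$, which is the first part of (\ref{goal}).

Apply Lemma \ref{cycles} to $\Gamma$ and put
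\[
\rho_e:=\frac{\ell_e}{c_e},\qquad\rho(\gamma):=\sum_{e\in\gamma}\rho_e,\qquad\Xi:=\sum_\gamma\nu_\gamma\,d(\gamma)\rho(\gamma).
\]
Parts (i) and (iii) of that lemma and (b) give $\sum_\gamma\nu_\gamma\rho(\gamma)=\sum_e\ell_ed_e\le2\sum_\beta\beta V_\beta$. The levels that occur sum to at most $32+4\bar d$. By (\ref{V}) and (\ref{short}),
\begin{equation}\label{Xi}
\E\,\Xi\le32\sum_\beta\beta\,\E(V_{16}V_\beta)\le Ck^2(1+\bar d).
\end{equation}

\medskip\noindent
\emph{Step 5: Use of invariance.}
Let $T=\sum_{S\subset\{1,\dots,n\}}T_S(X_S)$ be the Hoeffding decomposition under $P$, see \cite{efr}. It satisfies
\[
\sum_S\E T_S^2\le1,\qquad\E(T\mid X_{S}=y_{S})=\sum_{S'\subset S}T_{S'}(y_{S'}).
\]
Write $T_i:=T_{\{i\}}$. For $e=(i,x,j)$, put
\[
\Delta_e:=T_i(x)-T_j(x)+T_j(W_e^+)-T_i(W_e^-),\qquad\Delta(\gamma):=\sum_{e\in\gamma}\Delta_e .
\]
In $\sum_ef_e\Delta_e$, the terms containing $W_e^\pm$ cancel by (a). By (\ref{div}) and Lemma \ref{cycles} (i), for every realization of $\Gamma$,
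\begin{equation}\label{rep}
\E(L(r)T)=\sum_{i,x}P_i(x)r_i(x)T_i(x)=\sum_ef_e\Delta_e=\sum_\gamma\nu_\gamma\Delta(\gamma).
\end{equation}

Call a pair of an index and a value a pin. The edge $e=(i,x,j)$ has the forward pins $(i,x)$, $(j,W_e^+)$ and the backward pins $(j,x)$, $(i,W_e^-)$. For a non-empty set $J$ of edges, consider all ways of selecting one or both forward pins of every edge of $J$, such that at least two pins are selected in total and their indices are distinct. A selection specifies a set $S$ of indices and values $y_S$. Let $\Theta^+(J)$ be the sum of $|T_S(y_S)|$ over these selections. Define $\Theta^-(J)$ in the same way with backward pins. We claim that
\begin{equation}\label{sym}
|\Delta(\gamma)|\le\sum_{\emptyset\neq J\subset\gamma}\big(\Theta^+(J)+\Theta^-(J)\big).
\end{equation}

In the notation of Step 4, $W^+_{e_l}=W^-_{e_{l+1}}$. The steps $(i_l,x_l,j_l)$ and $(j_l,W_{e_l}^+,i_{l+1})$ form a closed walk on the indices. Each step $(a,y,a')$ satisfies $P_a(y)P_{a'}(y)>0$, and $\Delta(\gamma)$ is the sum of $T_a(y)-T_{a'}(y)$ over the steps. Discard the steps with $a=a'$ and split the rest into closed walks without repeated indices. For each of these walks, invariance of $T$ gives
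\[
\E\big(T\mid X_a=y\text{ for all its steps }(a,y,a')\big)=\E\big(T\mid X_{a'}=y\text{ for all its steps }(a,y,a')\big),
\]
because the same values are assigned to the same set of indices. Expand both sides. The constants cancel, and the difference of the first order terms is the contribution of the walk to $\Delta(\gamma)$. Every other term belongs to a set of at least two steps. It corresponds to a selection of forward pins on the left and of backward pins on the right. Different sets of steps give different selections. This proves (\ref{sym}).

\medskip\noindent
\emph{Step 6: Second moments of the higher order terms.}
Put $c_J:=\prod_{e\in J}c_e$ and $G:=54D$. Let $\mathcal J_s$ be the random family of those sets of $s$ edges that are contained in a cycle of $\Gamma$. We claim that
\begin{equation}\label{second}
\E\sum_{J\in\mathcal J_s}c_J\,\Theta^\pm(J)^2\le G^ss! .
\end{equation}
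By symmetry, consider $\Theta^+$. There are at most $3^s$ selections, so $\Theta^+(J)^2$ is at most $3^s$ times the sum of $T_S(y_S)^2$ over them.

Fix $J$ and a selection. Divide $S$ into three parts. The set $S_1$ contains the indices of the pins $(i,x)$ selected without the other pin of their edge, $S_2$ those of the pins $(i,x)$ selected together with it, and $S_3$ those of the pins $(j,W_e^+)$. If $J\in\mathcal J_s$, the heads of its edges are distinct vertices of $\Gamma$. Hence the selected variables $W_e^+$ of the same class have distinct values. By Lemma \ref{race} (i), independence of the classes and (\ref{hub}),
\[
\E\big(T_S(y_S)^2\,\I(J\in\mathcal J_s)\big)\le(2D)^ss!\sum_{y_{S_3}}T_S(x_{S_1\cup S_2},y_{S_3})^2\prod_{j\in S_3}P_j(y_j).
\]
Now fix $S_1,S_2,S_3$ and the values $x_i$, $i\in S_1\cup S_2$. A compatible set $J$ with its selection is determined by an edge $(i,x_i,\cdot)$ for each $i\in S_1\cup S_2$, followed by an edge entering each $j\in S_3$ that is not yet the head of an edge chosen for $S_2$. By (\ref{basic}), the sum of $c_J$ over these choices is at most $\prod_{i\in S_1\cup S_2}P_i(x_i)$. Summation over the values $x_i$ then produces $\E T_S^2$. Finally, $|S|\le2s$, so $S$ has at most $9^s$ divisions into three parts. The left side of (\ref{second}) is thus at most $3^s(2D)^ss!\,9^s\sum_S\E T_S^2\le G^ss!$.

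\medskip\noindent
\emph{Step 7: Conclusion.}
Call a cycle good if $\rho(\gamma)\le1/(4G)$, and bad otherwise. Take expectations with respect to $\Gamma$ in (\ref{rep}).

Let $f_e'\le f_e$ be the total weight of the bad cycles through $e$. Then
\[
\sum_e\frac{(f_e')^2}{c_e}\le\sum_ef'_ed_e=\sum_{\gamma\text{ bad}}\nu_\gamma d(\gamma)\le4G\,\Xi .
\]
By (\ref{basic}) and (\ref{hub}), $\E\sum_ec_e\Delta_e^2\le4(2+4D)$. By the Cauchy-Schwarz inequality, the bad cycles contribute at most $\E\sum_ef_e'|\Delta_e|\le C(\E\,\Xi)^{1/2}$.

Let $\nu^*(J)$ be the total weight of the good cycles that contain $J$. By (\ref{sym}), the good cycles contribute at most $\E\sum_J\nu^*(J)(\Theta^+(J)+\Theta^-(J))$. For $|J|=s\ge2$, averaging Lemma \ref{cycles} (ii) over $e\in J$ gives
\[
\frac{\nu(J)}{c_J}\le\frac1s\sum_{e\in J}d_e\prod_{e'\in J\setminus\{e\}}\rho_{e'} .
\]
Consequently,
\[
\sum_{|J|=s}\frac{\nu^*(J)^2}{c_J}\le\sum_{\gamma\text{ good}}\nu_\gamma\sum_{J\subset\gamma,\,|J|=s}\frac{\nu(J)}{c_J}
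\le\sum_{\gamma\text{ good}}\nu_\gamma\frac{d(\gamma)\rho(\gamma)^{s-1}}{s!}\le\frac{(4G)^{2-s}}{s!}\,\Xi .
\]
Together with (\ref{second}) and the Cauchy-Schwarz inequality, this yields
\[
\E\sum_{|J|=s}\nu^*(J)\Theta^\pm(J)\le4G\,2^{-s}(\E\,\Xi)^{1/2},
\]
which is summable over $s\ge2$. For $J=\{e\}$ with $e=(i,x,j)$, we have $\nu^*(J)\le\bar d\,c_e$ and $\Theta^+(J)=|T_{\{i,j\}}(x,W_e^+)|$. Hence
\begin{align*}
\E\sum_{|J|=1}\nu^*(J)\Theta^+(J)&\le2D\bar d\sum_{i\neq j}\sum_{x,y}P_i(x)P_j(y)\,p_j(x)\,|T_{\{i,j\}}(x,y)|\\
&\le2D\bar d\,\Big(2\sum_x\lambda(x)\sum_jp_j(x)^2\Big)^{1/2}\le2D\bar d\sqrt{2\kappa},
\end{align*}
and the same bound holds for $\Theta^-$. Altogether,
\[
\big(\E(L(r)T)\big)^2\le C\,\E\,\Xi+C\bar d^{\,2}\kappa .
\]
By (\ref{Xi}), $\bar d\le Ck$ and $\kappa\le Dk$, the right side is at most $Ck^2(1+\bar d)$. Since $\bar d\le2\|r\|_\infty$, (\ref{goal}) follows.
\end{proof}

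\begin{proof}[\bf Proof of Corollary \ref{corinfo}]
Combine (\ref{pyth}) with the two bounds of Theorem \ref{main}. If $h\in\cN$, then $r=h$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thmsame} and Corollary \ref{corsame}]
We may assume $\varepsilon\le\frac12$. Put $h_i:=\mathrm dQ_i/\mathrm dP_i-1$ and $\mathrm dP_i^t:=(1+th_i)\,\mathrm dP_i$, $t\in[0,1]$. By Remark \ref{rmkC} d), these distributions satisfy (C) with $2D$. Their score $h_i^t:=h_i/(1+th_i)$ is bounded by $2\varepsilon$. It preserves the mixture, since $\sum_ih_i^t\,\mathrm dP_i^t=\sum_ih_i\,\mathrm dP_i=0$. By Corollary \ref{corinfo},
\[
\Big|\frac{\mathrm d}{\mathrm dt}\E_t\varphi\Big|=\big|\E_t\big(\varphi\,\E_t(L(h^t)\mid\cS)\big)\big|\le Ck\varepsilon .
\]
Integration over $t$ gives the theorem, and the corollary is immediate.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thmlocal}]
Put $u_i:=g-b_i=h_i-r_i$ and $\delta:=\|u\|_\infty+\|r\|_\infty$. Then $\|u\|^2+\|r\|^2=\|h\|^2\le B^2$, and $\delta\le CkB/\sqrt n$ by Theorem \ref{main}. We may assume $\delta\le\frac14$, since otherwise the statement is trivial for a suitable $C$.

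Put $\mathrm dP_i^t:=(1+u_i+tr_i)\,\mathrm dP_i$, $t\in[0,1]$, so that $P_i^1=Q_i$. These distributions satisfy (C) with $2D$. Let $\cN_t$, $\|\cdot\|_t$ and $\E_t$ refer to them, and let $\Pi_t$ be the orthogonal projection on $\cN_t$. The score $\zeta_i:=r_i/(1+u_i+tr_i)$ of this path lies in $\cN_t$. The score $h_i^t:=h_i-P_i^th_i$ is bounded by $2B/\sqrt n$. Since $h_i^t-r_i$ equals $g$ plus a constant, $\Pi_th^t=\Pi_tr$. Therefore
\[
\|\zeta-\Pi_th^t\|_t=\|\Pi_t(\zeta-r)\|_t\le\|\zeta-r\|_t\le2\delta B .
\]
Theorem \ref{main}, applied to $h^t$, shows for every invariant test $\varphi$ that
\begin{equation}\label{path}
\Big|\frac{\mathrm d}{\mathrm dt}\E_t\varphi\Big|=\big|\E_t(\varphi L(\zeta))\big|\le\frac{Ck^{3/2}B}{\sqrt n}+2\delta B .
\end{equation}

Next, define $\mathrm dQ_i^*:=e^{u_i}\,\mathrm dP_i/P_ie^{u_i}$ and $Q^*:=\bigotimes_iQ_i^*$. From $|u_i|\le\frac14$ and $P_iu_i=0$,
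\[
\Big|\frac{e^{u_i}}{P_ie^{u_i}}-1-u_i\Big|\le u_i^2+\frac54P_iu_i^2 .
\]
Hence the $\chi^2$-divergence of $Q_i^*$ from $P_i^0$ is at most $7P_iu_i^4$, and these divergences sum to at most $7\delta^2B^2$. They bound the Kullback-Leibler divergences. By Pinsker's inequality, the total variation distance of $Q^*$ and $\bigotimes_iP_i^0$ is at most $2\delta B$. Together with (\ref{path}),
\begin{equation}\label{equiv}
|\E_Q\varphi-\E_{Q^*}\varphi|\le CB(1+B)\sqrt{k^3/n}
\end{equation}
for every invariant test $\varphi$, and in particular for $\psi$. The density $\mathrm dQ^*/\mathrm dP$ is proportional to $\exp(\sum_ig(X_i))$. By the Neyman-Pearson lemma, $\E_{Q^*}\varphi\le\E_{Q^*}\psi$ whenever $\E_P\varphi\le\alpha$. The statement follows from (\ref{equiv}).
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{corlocal}]
By Theorem \ref{thmlocal} and (\ref{equiv}), it suffices to evaluate $\E_{Q^*}\psi$. We have $\|u\|_\infty\to0$ and $\|u\|^2=\Ilin(h)\le B^2$. Pass to a subsequence with $\Ilin(h)\to\sigma^2$. By Taylor expansion and Lindeberg's theorem, under $P$,
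\[
\log\frac{\mathrm dQ^*}{\mathrm dP}=L(u)-\frac{\sigma^2}2+o(1)\overset{\mathrm d}\longrightarrow\mathrm N\Big(-\frac{\sigma^2}2,\sigma^2\Big).
\]
If $\sigma>0$, Le Cam's third lemma \cite[Chapter 6]{vaa} gives $\E_{Q^*}\psi\to\Phi(\sigma-z_{1-\alpha})$. If $\sigma=0$, the density tends to one in $L^1(P)$, and $\E_{Q^*}\psi\to\alpha$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{ex1}]
Number the vertices $0,\dots,w-1$ along the cycle, and put $N:=wv$ and $\theta:=\pi/w$. Then $w^2/32\le N\le w^2/16$. Modulo $w$, the sum $\sum_iX_i$ equals a constant plus the number $(L(h)+N)/2$ of positive signs. Hence
\[
\varphi:=\tfrac12\big(1+\sin(\theta L(h))\big)
\]
is a.s. a function of $\sum_iX_i$ and defines an invariant test. By symmetry, $\E_P\varphi=\frac12$. Under $Q$, a sign has the characteristic function $\cos\theta+\mathrm i\varepsilon\sin\theta$ at $\theta$. Thus
\[
\E_Q\sin(\theta L(h))=|\cos\theta+\mathrm i\varepsilon\sin\theta|^N\sin\big(N\arctan(\varepsilon\tan\theta)\big).
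\]
The first factor is at least $1-N\theta^2/2>\frac12$. The argument of the last sine lies between $ck\varepsilon$ and $\frac14$. This proves the bound for the power. Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ gives $\E_P(\varphi L(h))\ge ck$, and hence $\Inf(h)\ge c^2k^2$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{ex2}]
The model has $w(v+s)$ non-constant observations, at most $w(s+1)+1$ distributions and $ws+1$ points. Let $\Sigma_a$ be the sum of the signs on the $a$-th edge of the line. Let $\xi_{l,1},\dots,\xi_{l,s}$ be the signs on the $l$-th return path and $\bar\xi_l$ their average.

The number of observations at a vertex is a constant plus half the difference between the sums of the entering and the leaving signs. Hence the centered linear statistics are spanned by the differences $\Sigma_a-\Sigma_{a+1}$ and $\xi_{l,t}-\xi_{l,t+1}$ together with $\Sigma_w-\sum_l\xi_{l,1}$. The last one can be replaced by
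\[
U:=\frac{L(h)}w-\sum_{l=1}^w\bar\xi_l .
\]
Both $L(h)$ and $U$ are uncorrelated with all the differences. Moreover, $\E(L(h)U)=v$ and $\Var(U)=v/w+w/s$. Thus the projection of $L(h)$ on the centered linear statistics is a positive multiple of $U$, and the test (\ref{test}) rejects for large values of $U$.

The differences along a return path show whether its signs are all equal. If they are not, the differences determine all of them. Therefore
\[
U':=U+\sum_{l=1}^w\bar\xi_l\,\I(|\bar\xi_l|<1)=\frac{L(h)}w-\sum_{l=1}^w\bar\xi_l\,\I(|\bar\xi_l|=1)
\]
is a.s. equal to an invariant statistic. It satisfies $\E(L(h)U')=v$ and $\Var(U')=v/w+2^{1-s}w$. Consequently, $\|h\|^2=wv$ and
\[
\Ilin(h)=\frac{wv}{1+w^2/(vs)},\qquad\Inf(h)\ge\Inf':=\frac{v^2}{\Var(U')}=\frac{wv}{1+2^{1-s}w^2/v}.
\]
Both $U$ and $U'$ are sums of independent terms bounded by one. Under $Q$, their means are $v/\sqrt n$ and their variances change by a factor $1+O(1/n)$. If $v/w\to\infty$, Lindeberg's theorem shows that the tests of size $\alpha$ based on $U$ and $U'$ have the powers
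\[
\Phi\big((\Ilin(h)/n)^{1/2}-z_{1-\alpha}\big)+o(1)\quad\text{and}\quad\Phi\big((\Inf'/n)^{1/2}-z_{1-\alpha}\big)+o(1).
\]
The Neyman-Pearson test for the labelled sample is based on $L(h)$, and the same formula holds for it with $\|h\|^2$.

For a) and b), take $s=3$, $w=\lfloor(k-1)/4\rfloor$ and $v=w^2$. Then $w(v+s)\le k^3\le n$, $\Ilin(h)=\frac34w^3$ and $\Inf'=\frac45w^3$. Both statements follow.

For c), let $s\to\infty$ so slowly that $s\le\log n$ and $s^2n^{1/3}=o(k)$. Take $w=\lceil(s^2n)^{1/3}\rceil$ and $v=\lfloor n/w\rfloor-s$. Then $w(s+1)+1\le k$ for large $n$, and
\[
\frac{wv}n\to1,\qquad\frac{w^2}{vs^2}\to1,\qquad\frac vw\to\infty .
\]
Hence $\Ilin(h)/n\to0$ and $\Inf'/n\to1$. Since $\Inf'\le\Inf(h)\le\|h\|^2\le n$, the proof is complete.
\end{proof}

\end{document}
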